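# Convexity and sharp bounds for the fixation of a single cooperator in fluctuating environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a single cooperator in a well-mixed population under frequency-independent selection, as in the donation game, with stationary extrinsic noise of finite mean and otherwise arbitrary statistics. In the diffusion limit we prove that every nonconstant environment gives a fixation probability strictly larger than Kimura's value at the mean selection, and at most the average of Kimura's formula over the environment. The fixation probability is convex and increasing in the noise amplitude. It is nondecreasing in the correlations of Gaussian noise of fixed variance, and in the correlation time of reversible monotone Markov noise. Cooperators and defectors gain exactly the same amount, so such noise weakens the cooperation dilemma but never reverses it. Corresponding non-strict bounds hold at every finite population size when founders appear in proportion to the reproduction rate of their type. The main tool is a convexity property of fixation as a functional of the whole environmental history. In the diffusion limit we also prove strict enhancement for every prisoner's dilemma and stag hunt with an additively fluctuating cost.

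---

Whether cooperation can establish itself in a finite population is usually decided by the probability that one cooperator takes over a population of defectors [1]. For constant, frequency-independent selection this probability is given by Kimura's formula [2]. Real selection pressures vary in time, and no comparable formula is known for a general environment.

Assaf, Mobilia and Roberts [3] studied the cooperation fixation probability (CFP) in the prisoner's dilemma (PD) when the selection strength carries extrinsic noise (EN). For Ornstein–Uhlenbeck (OU) noise they found a large enhancement, using a semiclassical treatment of an auxiliary model together with simulations. They proposed that noisy environments help to sustain cooperation. This leaves three questions. Does *every* noise help? Which of two noises helps more? How far can the effect go?

Here we address these questions for a single founder by comparing environments, without solving the model in any of them. We show that the expected number of successful founders is a convex and supermodular functional of the environmental history. The resulting bounds require no Markov property, no mixing and no separation of time scales.

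Consider $n$ cooperators and $N-n$ defectors, $N\ge2$, with transition rates

$$
T_n^+=\alpha(t)\,w_n,\qquad T_n^-=\beta(t)\,w_n,\qquad w_n=n(N-n), \tag{1}
$$

for $n\to n\pm1$, where $\alpha,\beta>0$. This is the continuous-time Moran model with reproduction rates proportional to $\alpha$ and $\beta$. It also describes the donation form of the PD under pairwise imitation, because the payoff difference there is minus the cost $c$, whatever the value of $n$. For example, the Fermi rule [4] with selection strength $s$ has $\alpha=1/(1+e^{cs})$ and $\beta=1-\alpha$. For constant rates, the CFP of one cooperator is $\varphi_N(\beta/\alpha)$, where

$$
\varphi_N(r)=\frac1{1+r+\dots+r^{N-1}}. \tag{2}
$$

By an *environment* we mean a stationary process that is not influenced by the population, has finite first absolute moments, and has right-continuous paths with left limits. A periodic signal with a uniformly random phase is an example. Angular brackets denote the average over the environment, and omitted time arguments are zero.

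Let $U_n(t)$ be the probability, given the environment, that $n$ cooperators present at time $t$ eventually fixate. The fixation probabilities of a single cooperator and a single defector are

$$
\phi_{\mathsf C}=\frac{\langle\alpha U_1\rangle}{\langle\alpha\rangle},\qquad
\phi_{\mathsf D}=\frac{\langle\beta(1-U_{N-1})\rangle}{\langle\beta\rangle}. \tag{3}
$$

Thus founders appear in proportion to the reproduction rate of their type, as they do when they are offspring or imitators of an outside individual. If $\alpha$ is constant, $\phi_{\mathsf C}$ is the plain average $\langle U_1\rangle$. The weights also disappear in the diffusion limit.

Like Ref. [3], we use an auxiliary model, but ours is related to the CFP exactly. During $[0,T]$, introduce founders at rate $\alpha(t)$, each into its own copy of the population. All copies share the same environment. Let $J_T[\alpha,\beta]$ be the expected number of founders that have fixated by time $T$. It is defined for all nonnegative integrable paths $\alpha,\beta$, and it satisfies

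$$
0\le\int_0^T\alpha U_1\,dt-J_T\le C_N,\qquad C_N=\sum_{n=1}^{N-1}\frac1{w_n}. \tag{4}
$$

Hence $\langle\alpha\rangle\phi_{\mathsf C}=\lim_{T\to\infty}\langle J_T\rangle/T$. Equation (4) and all the theorems below are proved in the Supplemental Material.

**Theorem 1.** *For every $N\ge2$ and $T>0$:*

*(i) $J_T$ is nondecreasing in the path $z=(\alpha,-\beta)$, and is 1-Lipschitz for the norm $\int_0^T(|\alpha|+|\beta|)\,dt$.*

*(ii) $J_T(z+e+e')-J_T(z+e')\ge J_T(z+e)-J_T(z)$ whenever $e,e'\ge0$ and all four paths have nonnegative rates.*

*(iii) For each fixed path $\alpha$, $J_T$ is convex in the path $\beta$.*

Part (ii) says that favorable episodes reinforce one another, however far apart they are. Part (iii) also covers perturbations that change sign. It follows from an identity that writes the second variation of $J_T$ as a sum of squares.

**Theorem 2.** *For every $N\ge2$ and every environment $(\alpha,\beta)$ in model (1),*

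$$
\varphi_N\!\left(\frac{\langle\beta\rangle}{\langle\alpha\rangle}\right)
\le\phi_{\mathsf C}\le
\frac{\langle\alpha\,\varphi_N(\beta/\alpha)\rangle}{\langle\alpha\rangle}, \tag{5}
$$

*and*

$$
\langle\alpha\rangle\phi_{\mathsf C}-\langle\beta\rangle\phi_{\mathsf D}=\langle\alpha\rangle-\langle\beta\rangle. \tag{6}
$$

*Moreover, for any positive, bounded, right-continuous paths on $[0,T]$, with $A=\int_0^T\alpha\,dt$ and $B=\int_0^T\beta\,dt$,*

$$
A\,\varphi_N(B/A)-C_N\le J_T\le\int_0^T\alpha\,\varphi_N(\beta/\alpha)\,dt. \tag{7}
$$

Both bounds in (5) are attained. Among all environments with given mean rates, the static one is the worst for a founder. Among all environments with a given one-time distribution, the best is the frozen one, which is drawn once and never changes. Equation (7) gives the same comparison for an individual history, without stationarity.

We next compare different noises. A real Markov process is *monotone* if its transition kernels map bounded nondecreasing functions to nondecreasing functions. The OU process and dichotomous noise are both reversible and monotone.

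**Theorem 3.** *For every $N\ge2$ in model (1):*

*(i) Let $(\alpha,\beta,\xi)$ be an environment in which $\xi(t)$ has zero mean given the paths of $\alpha$ and $\beta$. Add $\sigma\xi$ to one of the two rates. Then $\phi_{\mathsf C}$ is convex and nondecreasing in $\sigma\ge0$, as long as that rate stays positive.*

*For (ii) and (iii), let $\alpha$ and $\beta$ be fixed, bounded, positive, continuous functions of a real environment $\xi$, one nondecreasing and the other nonincreasing.*

*(ii) Among Gaussian $\xi$ with a given mean and variance, $\phi_{\mathsf C}$ is nondecreasing in the covariance function, ordered pointwise.*

*(iii) If $\xi(t)=\xi_1(t/\tau_c)$, where $\xi_1$ is a reversible monotone Markov process, then $\phi_{\mathsf C}$ is nondecreasing in $\tau_c$.*

The results are simplest under weak selection, where the cooperator fraction follows Kimura's diffusion,

$$
dX=\gamma\,X(1-X)\,dt+\sqrt{2X(1-X)}\,dW. \tag{8}
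$$

The rates used in Ref. [3] are not of the form (1) at finite $s$, but their weak-selection limit is (8) with $\gamma(t)=-Ncs(t)$. Let $u(t,x)$ be the fixation probability from $X_t=x$, given the environment. The fixation probabilities of single founders, relative to their neutral values, are

$$
\Phi_{\mathsf C}=\lim_{x\downarrow0}\frac{\langle u(0,x)\rangle}{x},\qquad
\Phi_{\mathsf D}=\lim_{x\uparrow1}\frac{\langle1-u(0,x)\rangle}{1-x}. \tag{9}
$$

For constant $\gamma$, Kimura's formula reads $\Phi_{\mathsf C}=K(\gamma)$, with $K(\gamma)=\gamma/(1-e^{-\gamma})$ and $K(0)=1$.

**Theorem 4.** *For every real environment $\gamma(t)$, the limits (9) exist, and*

$$
K(\langle\gamma\rangle)\le\Phi_{\mathsf C}\le\langle K(\gamma)\rangle,\qquad
\Phi_{\mathsf C}-\Phi_{\mathsf D}=\langle\gamma\rangle. \tag{10}
$$

*The first inequality is strict unless $\gamma=\langle\gamma\rangle$ almost surely.*

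*If $(\gamma,\xi)$ is an environment and $\xi(t)$ has zero mean given the path of $\gamma$, then $\Phi_{\mathsf C}[\gamma+\sigma\xi]$ is convex and nondecreasing in $\sigma\ge0$. Parts (ii) and (iii) of Theorem 3 hold for $\Phi_{\mathsf C}$ when $\gamma$ is a fixed continuous monotone function of $\xi$.*

For the donation game, take $\gamma=-\gamma_0+\sigma\xi$, where $\gamma_0>0$ and $\xi$ is any centered environment that is not identically zero. Then $\Phi_{\mathsf C}$ is convex in $\sigma$ and exceeds its value at $\sigma=0$ for every $\sigma>0$. It is therefore strictly increasing and unbounded. So every such noise, however fast, has a unique amplitude above which a cooperator fixates more often than a neutral mutant.

The usual measure of the level of cooperation under rare symmetric mutation is

$$
\frac{\Phi_{\mathsf C}}{\Phi_{\mathsf C}+\Phi_{\mathsf D}}=\frac{\Phi_{\mathsf C}}{2\Phi_{\mathsf C}+\gamma_0}. \tag{11}
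$$

As $\sigma$ grows, this level rises strictly from $1/(1+e^{\gamma_0})$ and tends to $1/2$. It never reaches $1/2$.

The strict enhancement extends to frequency-dependent selection. In (8), let $\gamma=m(x)+\xi(t)h(x)$ with $h(x)=1+\nu x$, and consider two cases.

* **(a) Fluctuating cost in an arbitrary $2\times2$ game.** Here $m$ is affine and $\nu=0$.
* **(b) Fluctuating selection strength in an arbitrary PD.** Here $m=-\gamma_0h$, with $\gamma_0\ge0$ and $\nu>-1$. The gain from defecting against a cooperator is $1+\nu$ times the gain from defecting against a defector.

Without EN, $\Phi_{\mathsf C}$ equals $\Phi_0=1/\int_0^1e^{-M(x)}dx$, where $M(x)=\int_0^xm$.

**Theorem 5.** *In case (a) or (b), let $\xi$ be a centered environment that is not identically zero. If*

$$
\Phi_0\ge m(0)+\nu, \tag{12}
$$

*then $\Phi_{\mathsf C}>\Phi_0$. In case (a), condition (12) holds whenever $m(0)\le0$, and hence for every PD and every stag hunt. In case (b), it holds whenever $\nu\le\max(1,\gamma_0)$.*

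Three of our restrictions cannot simply be dropped. In case (b) with $\gamma_0=0$ and $\nu>3$, some centered noises lower the CFP. For the diffusion started from a fixed positive fraction of cooperators, the lower bound fails even in the donation game. At finite $N$, the lower bound fails if the weight $\alpha$ is removed from (3). Section 6 of the Supplemental Material gives the three examples.

Earlier work on this problem mainly concerns particular environments or regimes. Uncorrelated fluctuations were treated in Refs. [5], where enhanced fixation of new mutants already appears. Correlated fluctuations were analyzed for specific noise models in Refs. [3,6,7], and beneficial mutants were treated by branching approximations in Ref. [8]. Rigorous duality methods are available for environments with independent increments [9]. Danino and Shnerb [7] found that noise can lower the fixation probability of a beneficial mutant; they use the unweighted average with both rates fluctuating. The decay with $\tau_c$ reported in Ref. [3] is derived for noise started at $\xi=0$ and a macroscopic initial fraction, so it does not conflict with Theorem 3. Environments that switch between coordination and coexistence games can have an optimal switching rate [10], and they lie outside model (1). To our knowledge, the bounds and comparisons above have not been obtained before for general stationary environments.

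The strategy of combining convexity with Jensen's inequality, and supermodularity with rearrangement, is borrowed from work on Ross's conjectures in queueing theory [11]. The proof of Theorem 1(iii) is modeled on Picone's identity, and that of Theorem 5 uses Hilbert's invariant integral from the calculus of variations. What we add is the structure of fixation that makes these methods applicable.

In summary, for a single founder under weak, frequency-independent selection, enhancement by stationary EN holds whatever the statistics of the noise. It grows with the amplitude, and it is exactly the same for the two types. We have proved monotonicity in the correlation time for the classes in Theorem 3. Whether it holds for every stationary environment remains open.

---

# Supplemental Material for: Convexity and sharp bounds for the fixation of a single cooperator in fluctuating environments

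Sections 1 and 2 prove Eq. (4) and Theorem 1. Section 3 proves Theorems 2 and 3. Sections 4 and 5 prove Theorems 5 and 4, and Section 6 gives the counterexamples.

## 1. The auxiliary model

Fix nonnegative integrable paths $\alpha,\beta$ on $[0,T]$. Differential equations in $t$ hold almost everywhere. For $1\le n\le N-1$, put

$$
(Lf)_n=w_n\big[\alpha(f_{n+1}-f_n)+\beta(f_{n-1}-f_n)\big].
$$

Let $u$ solve $-\dot u=Lu$ with $u_0=0$, $u_N=1$, and terminal data $u_n(T)$ that are nondecreasing in $n$. Define $J=\int_0^T\alpha u_1\,dt$. The choice $u_n(T)=\mathbf 1_{\{n=N\}}$ gives $J=J_T$. Since $J$ is continuous in the terminal data, it suffices to prove Theorem 1 for $J$ with fixed, strictly increasing terminal data.

We also introduce a forward variable $v$, with $v_0=1$, $v_N=0$ and $v_n(0)=0$ for $n\ge1$. In terms of $d_n=u_{n+1}-u_n$ and $q_n=v_n-v_{n+1}$, the two equations are

$$
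-\dot u_n=w_n(\alpha d_n-\beta d_{n-1}),\qquad
\dot v_n=w_n(\alpha q_{n-1}-\beta q_n). \tag{S1}
$$

Taking differences gives, for $0\le n\le N-1$,

$$
\begin{aligned}
-\dot d_n&=\alpha(w_{n+1}d_{n+1}-w_nd_n)+\beta(w_nd_{n-1}-w_{n+1}d_n),\\
\dot q_n&=\alpha(w_nq_{n-1}-w_{n+1}q_n)+\beta(w_{n+1}q_{n+1}-w_nq_n).
\end{aligned} \tag{S2}
$$

Here and below, every term with an out-of-range index carries a vanishing factor, such as $w_0=w_N=0$.

The off-diagonal coefficients in (S2) are nonnegative. Hence $d_n>0$ and $q_n\ge0$ on $[0,T]$. Also $\sum d_n=\sum q_n=1$, so $0\le u_n,v_n\le1$.

Suppose that $-\dot y_n=(Ly)_n+w_nr_n$, with $y_0=y_N=0$. Summation by parts gives

$$
\frac d{dt}\sum_{n=1}^{N-1}\frac{v_ny_n}{w_n}=\alpha y_1-\sum_{n=1}^{N-1}v_nr_n,
$$

and therefore

$$
\int_0^T\alpha y_1\,dt=\sum_{n=1}^{N-1}\frac{v_n(T)y_n(T)}{w_n}+\int_0^T\sum_{n=1}^{N-1}v_nr_n\,dt. \tag{S3}
$$

To obtain Eq. (4), take $y=U-u$ with $u_n(T)=\mathbf 1_{\{n=N\}}$. Then $r=0$ and $0\le y_n(T)\le1$.

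Now perturb the rates to $(\alpha+\varepsilon\theta,\ \beta-\varepsilon\eta)$. The derivative $y=\partial_\varepsilon u$ has $y(T)=0$ and source $r_n=\theta d_n+\eta d_{n-1}$. By (S3),

$$
\partial_\varepsilon J=\int_0^T(\theta G^++\eta G^-)\,dt,
$$

where

$$
G^+=\sum_{n=0}^{N-1}v_nd_n=\sum_{n=0}^{N-1}q_nu_{n+1},\qquad
G^-=\sum_{n=0}^{N-1}v_{n+1}d_n=\sum_{n=0}^{N-1}q_nu_n. \tag{S4}
$$

Both $G^+$ and $G^-$ lie in $[0,1]$. This proves Theorem 1(i).

If $\theta,\eta\ge0$, then $\partial_\varepsilon u$ and $\partial_\varepsilon v$ solve the linear systems (S1) with zero data and the nonnegative sources $w_n(\theta d_n+\eta d_{n-1})$ and $w_n(\theta q_{n-1}+\eta q_n)$. So $u$ and $v$ are nondecreasing in $z=(\alpha,-\beta)$. The first form of each sum in (S4) is nondecreasing in $v$, and the second is nondecreasing in $u$. Thus $G^\pm(t)$ are nondecreasing in $z$. Integrating $\partial_\varepsilon J$ along the parallel segments from $z$ to $z+e$ and from $z+e'$ to $z+e'+e$ proves Theorem 1(ii).

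## 2. Convexity in the environmental history

Take $\theta=0$, and let $\eta$ have arbitrary sign. We work at any point of a segment of nonnegative paths, and write $\beta$ for the rate at that point. With $y=\partial_\varepsilon u$, the second derivative $\partial_\varepsilon^2u$ has source $r_n=2\eta(y_n-y_{n-1})$. Equation (S3) and summation by parts give

$$
\partial_\varepsilon^2J=2\int_0^T\eta\sum_{n=1}^{N-1}q_ny_n\,dt. \tag{S5}
$$

Set $k_n=y_n/d_{n-1}$ for $1\le n\le N-1$, set $k_0=k_N=0$, and define

$$
E(t)=\sum_{n=1}^{N-1}\frac{q_n\,y_n^2}{w_n\,d_{n-1}}.
$$

We have $E(0)=0$ because $q_n(0)=0$ for $n\ge1$. We have $E(T)=0$ because $y(T)=0$. The derivative of the $n$th summand is

$$
w_n^{-1}\big[\dot q_nd_{n-1}k_n^2-q_n\dot d_{n-1}k_n^2+2q_nk_n\dot y_n\big].
$$

Into this we substitute (S2) and

$$
-\dot y_n=w_n\big[\alpha(d_nk_{n+1}-d_{n-1}k_n)+\beta(d_{n-2}k_{n-1}-d_{n-1}k_n)+\eta d_{n-1}\big].
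$$

The coefficient of $\eta$ is $-2q_ny_n$. The coefficient of $\alpha$ is

$$
(q_{n-1}d_{n-1}+q_nd_n)k_n^2-2q_nd_nk_nk_{n+1}
+\frac{2w_n-w_{n-1}-w_{n+1}}{w_n}\,q_nd_{n-1}k_n^2,
$$

and the coefficient of $\beta$ is

$$
\frac{w_{n+1}q_{n+1}d_{n-1}+w_{n-1}q_nd_{n-2}}{w_n}\,k_n^2-2q_nd_{n-2}k_{n-1}k_n.
$$

For $w_n=n(N-n)$ we have $2w_n-w_{n-1}-w_{n+1}=2$. On summing over $n$, neighboring terms combine into squares:

$$
\begin{aligned}
\dot E+2\eta\sum_{n=1}^{N-1}q_ny_n
={}&\alpha\sum_{n=0}^{N-1}q_nd_n(k_{n+1}-k_n)^2
+2\alpha\sum_{n=1}^{N-1}\frac{q_nd_{n-1}}{w_n}k_n^2\\
&+\beta\sum_{n=1}^{N-2}\frac{q_{n+1}d_{n-1}}{w_nw_{n+1}}\,(w_{n+1}k_n-w_nk_{n+1})^2.
\end{aligned} \tag{S6}
$$

The right side is nonnegative. By (S5) and $E(0)=E(T)=0$, its integral over $[0,T]$ equals $\partial_\varepsilon^2J$. This proves Theorem 1(iii). ∎

## 3. Bounds and comparison of environments

A function $\Psi$ of $\ell$ real variables is *supermodular* if $\Psi(y\vee y')+\Psi(y\wedge y')\ge\Psi(y)+\Psi(y')$. We use two published facts about bounded continuous supermodular functions.

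* **Lorentz's inequality [12].** If $Y_1,\dots,Y_\ell$ are identically distributed, then $\langle\Psi(Y_1,\dots,Y_\ell)\rangle\le\langle\Psi(Y_1,\dots,Y_1)\rangle$.
* **Gaussian comparison [13].** If two Gaussian vectors $Y,Y'$ have the same one-dimensional marginals and $\mathrm{Cov}(Y_i,Y_j)\le\mathrm{Cov}(Y_i',Y_j')$ for all $i,j$, then $\langle\Psi(Y)\rangle\le\langle\Psi(Y')\rangle$.

Divide $[0,T]$ into $\ell$ equal slots, and replace the environment in each slot by its value at the left endpoint. Right-continuity and uniform integrability give $\langle|\alpha(t)-\alpha(0)|\rangle\to0$ as $t\downarrow0$, and likewise for $\beta$. By Theorem 1(i), $\langle J_T\rangle$ is the limit of its step approximations as $\ell\to\infty$. We may therefore apply the two facts, and Jensen's inequality, to step paths and then pass to the limit. This step does not use the existence of left limits.

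**Proof of Eq. (6).** Absorption is almost sure. Indeed, by Poincaré recurrence there are infinitely many disjoint unit intervals on which $\int\alpha$ and $\int\beta$ lie in one (random) compact subset of $(0,\infty)$. On each of them, the probability of absorption is bounded below. Thus $1-U_{N-1}$ is the fixation probability of one defector.

The process $U_n(t)$ is bounded and stationary. Averaging its backward equation shows that $\langle\alpha U_{n+1}-\beta U_n\rangle$ does not depend on $n$. Evaluating at $n=0$ gives

$$
\langle\alpha\rangle\phi_{\mathsf C}=\langle\alpha U_{n+1}-\beta U_n\rangle,\qquad0\le n\le N-1. \tag{S7}
$$

The case $n=N-1$ is Eq. (6).

**Proof of Eqs. (5) and (7).** For a constant $r$, Eq. (4) gives

$$
T\varphi_N(r)-C_N\le J_T[1,r]\le T\varphi_N(r).
$$

In particular, $\varphi_N$ is convex by Theorem 1(iii).

First let $\alpha\equiv1$. As a function of the step values of $\beta$, $J_T$ is bounded, continuous and convex. It is also supermodular, by Theorem 1(ii), since reversing the signs of all variables preserves supermodularity. The inequalities of Jensen and Lorentz give

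$$
J_T[1,\langle\beta\rangle]\le\langle J_T[1,\beta]\rangle\le\langle J_T[1,\beta(0)]\rangle.
$$

Dividing by $T$ and letting $T\to\infty$ proves (5) in this case.

Next fix paths as in (7), and use $\int_0^t\alpha$ as the time variable. Then $J_T[\alpha,\beta]=J_A[1,r]$, where $r=\beta/\alpha$ is right-continuous and has integral $B$ over $[0,A]$. Extend $r$ periodically and give it a uniformly random phase. By the case just proved, the CFP $\phi$ of this stationary process satisfies

$$
A\,\varphi_N(B/A)\le A\phi\le\int_0^T\alpha\,\varphi_N(\beta/\alpha)\,dt.
$$

Equation (4), applied over one period, gives $0\le A\phi-J_A[1,r]\le C_N$. This proves (7).

Finally, average (7) over a general environment. The function $A\varphi_N(B/A)$ is jointly convex in $(A,B)$, because it is the perspective of a convex function. Its mean is therefore at least $T\langle\alpha\rangle\varphi_N(\langle\beta\rangle/\langle\alpha\rangle)$. Dividing by $T$ and letting $T\to\infty$ proves (5). ∎

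**Proof of Theorem 3.** (i) By Theorem 1(iii), $\langle J_T[\alpha,\beta+\sigma\xi]\rangle$ is convex in $\sigma$. By Jensen's inequality, conditional on $(\alpha,\beta)$, it is smallest at $\sigma=0$. It is therefore nondecreasing, and these properties pass to $\phi_{\mathsf C}$. If the noise is added to $\alpha$, exchange the two types to obtain the statement for $\phi_{\mathsf D}$, and then use (6).

For (ii) and (iii), we may replace $\xi$ by $-\xi$, and so assume that $\alpha$ is the nondecreasing function. By Theorem 1(i) and (ii), the step approximation of $J_T$ is a bounded continuous supermodular function $\Psi$ of the samples $\xi(t_1),\dots,\xi(t_\ell)$. The mean $\langle\alpha\rangle$ is the same in the environments being compared. Part (ii) now follows from the Gaussian comparison.

For (iii), it suffices to show that $\langle\Psi(\xi_1(t_1),\dots,\xi_1(t_\ell))\rangle$ does not increase when one gap $t_{i+1}-t_i$ is lengthened by $\delta$ and the other gaps are kept fixed. Put $Y=\xi_1(t_i)$ and $Y'=\xi_1(t_i+\delta)$. Given $(Y,Y')=(y,y')$, the first $i$ samples and the shifted later samples are independent. By monotonicity and reversibility, they can be realized as nondecreasing functions of $y$ and of $y'$ respectively, using independent auxiliary randomness. Hence the conditional mean $\psi(y,y')$ of $\Psi$ is supermodular.

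The mean of $\Psi$ is $\langle\psi(Y,Y')\rangle$ with the longer gap, and $\langle\psi(Y,Y)\rangle$ with the original gap. Since $(Y,Y')$ is exchangeable,

$$
2\langle\psi(Y,Y')\rangle=\langle\psi(Y,Y')+\psi(Y',Y)\rangle
\le\langle\psi(Y,Y)+\psi(Y',Y')\rangle=2\langle\psi(Y,Y)\rangle.
$$

This proves (iii). ∎

## 4. Strict enhancement in the diffusion model

Let $\gamma=m(x)+\xi(t)h(x)$ as in Theorem 5, and put $g=x(1-x)$. For a fixed locally bounded path $\xi$, we use the following standard facts about one-dimensional diffusions [14].

* Equation (8) has a pathwise unique solution, which is monotone in its initial point and in its drift. Hence $u(t,\cdot)$ is nondecreasing.
* Comparison with constant selection over a unit time interval gives $u(t,0+)=0$ and $u(t,1-)=1$.
* The equation is locally uniformly parabolic in the interior. There $u>0$, and $u$ is locally in the parabolic Sobolev space $W_p^{1,2}$ for every $p<\infty$. In particular $u$ and $u_x$ are continuous, and $-u_t=g(u_{xx}+\gamma u_x)$ almost everywhere.

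Absorption is again almost sure. By recurrence, $\xi$ has a common bound on infinitely many disjoint unit intervals. On each of them, comparison with constant selection bounds the probability of absorption from below.

**An averaged equation.** Let $F$ be a smooth concave function on $[0,1]$ with $F(0)=0$. Write $\Lambda=F'$ and $\lambda=-F''\ge0$. Then

$$
-g^{-1}\partial_tF(u)=\partial_x^2F(u)+\lambda(u)u_x^2+\gamma\Lambda(u)u_x.
$$

Multiply by a nonnegative test function in $C_c^\infty(0,1)$, integrate over $x$ and over $0\le t\le1$, and average. The left side gives zero by stationarity. The first term on the right is bounded after two integrations by parts. The last term is integrable because $u_x\ge0$, $\int u_x\,dx=1$ and $\langle|\xi|\rangle<\infty$. The middle term is therefore integrable too. For $\bar F(x)=\langle F(u(0,x))\rangle$ we obtain

$$
-\bar F''=\langle\lambda(u)u_x^2+\gamma\Lambda(u)u_x\rangle \tag{S8}
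$$

in the sense of distributions, with a locally integrable right side.

The choice $F(u)=u$ gives

$$
-\bar u''=\langle\gamma u_x\rangle\in L^1(0,1). \tag{S9}
$$

So $\bar u\in C^1[0,1]$. The limits (9) therefore exist, with $\Phi_{\mathsf C}=\bar u'(0)$ and $\Phi_{\mathsf D}=\bar u'(1)$.

Suppose now that $0\le\Lambda\le1$. Since $\bar F'=\langle\Lambda(u)u_x\rangle$ almost everywhere, we have $0\le\bar F'\le\bar u'$. Put $\zeta=m/h+\nu/h^2$. Then (S8) becomes

$$
-(\bar F'/h)'=\big\langle h^{-1}\lambda(u)u_x^2+(\zeta+\xi)\Lambda(u)u_x\big\rangle.
$$

Integrate over $[\delta,1-\delta]$ and let $\delta\to0$. The noise term vanishes, because $\int_0^1\Lambda(u)u_x\,dx=F(1)$ is deterministic and $\langle\xi\rangle=0$. Thus

$$
\Phi_{\mathsf C}\ge\langle I[u]\rangle,\qquad
I[u]=\int_0^1\Big[\frac{\lambda(u)}h\,u_x^2+\zeta\,\Lambda(u)\,u_x\Big]dx. \tag{S10}
$$

It remains to choose $F$ so that the static solution minimizes $I$.

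**Choice of $F$.** The quantity $\kappa=h^3\zeta'$ is constant in both cases: it equals $m'$ in case (a) and $-2\nu^2$ in case (b). Let $u_*(x)=\Phi_0\int_0^xe^{-M}$ be the static solution, which is a smooth diffeomorphism of $[0,1]$. Define

$$
V=h(1-u_*)e^{M},\qquad Q=\Phi_0-\zeta V.
$$

Then $V(0)=1$, $V(1)=0$, $V>0$ on $[0,1)$, and

$$
V'=-hQ,\qquad Q'=h\zeta Q-\zeta'V. \tag{S11}
$$

By the second equation, $Q\exp(-\int_0^xh\zeta)$ is either constant or strictly monotone. Condition (12) says that $Q(0)\ge0$, and $Q(1)=\Phi_0>0$. Hence $Q>0$ on $(0,1]$.

Define smooth functions $\Lambda$ and $R$ on $[0,1]$ by

$$
\Lambda(u_*(x))=V(x),\qquad R(u_*(x))=h(x)u_*'(x).
$$

Then $\lambda(u_*)=hQ/u_*'$. So $\lambda>0$ on $(0,1]$, and $\Lambda$ decreases from $1$ to $0$, as (S10) requires. Moreover,

$$
I[u_*]=\int_0^1(Q+\zeta V)\,u_*'\,dx=\Phi_0.
$$

Along $u=u_*(x)$ we have $\lambda R=h^2Q$ and $\lambda R^2=h^3Qu_*'$. Using $u_*''=-mu_*'$ and (S11), we find

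$$
\frac{d(\lambda R^2)}{du}=3\nu h^2Q+h^3Q'-mh^3Q=4\nu\lambda R-\kappa\Lambda. \tag{S12}
$$

The two outer expressions are functions of $u$ alone, so they agree for all $u\in[0,1]$. This is exactly the condition for the one-form

$$
\omega=\Big[\frac{2\lambda(u)R(u)}{h(x)^2}+\zeta(x)\Lambda(u)\Big]du-\frac{\lambda(u)R(u)^2}{h(x)^3}\,dx
$$

to be closed on the unit square.

Completing the square in (S10) gives

$$
I[u]=\int_{\text{graph of }u}\omega+\int_0^1\frac{\lambda(u)}h\Big(u_x-\frac{R(u)}h\Big)^2dx.
$$

Every such graph is an absolutely continuous curve from $(0,0)$ to $(1,1)$. The first term therefore does not depend on $u$, and evaluating at $u_*$ shows that it equals $\Phi_0$. We conclude that

$$
\Phi_{\mathsf C}-\Phi_0\ge\Big\langle\int_0^1\frac{\lambda(u)}h\Big(u_x-\frac{R(u)}h\Big)^2dx\Big\rangle\ge0. \tag{S13}
$$

**Strictness.** Suppose that $\Phi_{\mathsf C}=\Phi_0$. Since $\lambda(u)>0$ in the interior, almost surely $u_x=R(u)/h$ at time $0$. Together with $u(0,0+)=0$, uniqueness for this ordinary differential equation gives $u(0,\cdot)=u_*$. By stationarity and continuity, $u(t,\cdot)=u_*$ for all $t$. The backward equation then reduces to $\xi(t)hu_*'=0$. Hence $\xi\equiv0$, contrary to assumption.

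**The sufficient conditions.** Since $\Phi_0>0$, condition (12) holds in case (a) if $m(0)\le0$, and in case (b) if $\nu\le\gamma_0$. If $\nu\le1$ in case (b), then $-M(x)\le\frac32\gamma_0x$. Also $K(y)=\frac y2+\frac y2\coth\frac y2\ge1+\frac y2$. Therefore

$$
\Phi_0\ge K(-\tfrac32\gamma_0)\ge1-\tfrac34\gamma_0\ge\nu-\gamma_0.
$$

This completes the proof of Theorem 5. ∎

## 5. Passage to the diffusion limit

We now prove Theorem 4. The existence of the limits (9) follows from (S9). Integrating (S9) over $(0,1)$ gives $\Phi_{\mathsf C}-\Phi_{\mathsf D}=\langle\gamma\rangle$. The strict lower bound is Theorem 5 in case (a) with constant $m=\langle\gamma\rangle$, for which (12) holds because $K(m)>m$.

For the remaining statements, let $\gamma_N$ be $\gamma$ truncated to $[-N/2,N/2]$. Consider model (1) with $\alpha=1$ and $\beta=1-\gamma_N/N$. We claim that

$$
N\phi_{\mathsf C}\longrightarrow\Phi_{\mathsf C}\qquad(N\to\infty). \tag{S14}
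$$

Summing (S7) gives

$$
n\phi_{\mathsf C}=\langle U_n\rangle+\frac1N\sum_{j<n}\langle\gamma_NU_j\rangle. \tag{S15}
$$

Taking $n=N$ shows that $N\phi_{\mathsf C}\le1+\langle|\gamma|\rangle$. Equation (S7) then gives $\langle U_{n+1}-U_n\rangle\le D/N$, where $D=1+2\langle|\gamma|\rangle$.

Write $u^N(t,x)=U_{\lfloor Nx\rfloor}(t)$, and let $X^N$ be the cooperator fraction started from $\lfloor Nx\rfloor/N$. Fix a path of the environment. On smooth functions, the generator of $X^N$ converges to $g(\partial_x^2+\gamma\partial_x)$, uniformly on bounded time intervals. The limiting equation has a unique solution, so $X^N_T\to X_T$ in law [14].

By the Markov property and monotonicity, for $0<\delta<1/2$,

$$
\mathbb P(X_T^N>1-\delta)-[1-u^N(T,1-\delta)]\le u^N(0,x)\le1-\mathbb P(X_T^N<\delta)+u^N(T,\delta),
$$

where $\mathbb P$ is conditional on the environment. By stationarity, $u^N(T,\delta)$ and $1-u^N(T,1-\delta)$ each have mean at most $D(\delta+1/N)$. Also $\mathbb P(X_T=1)\le u(0,x)\le1-\mathbb P(X_T=0)$. The portmanteau theorem and Fatou's lemma give

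$$
\limsup_{N\to\infty}\langle|u^N(0,x)-u(0,x)|\rangle\le2D\delta+2\langle\mathbb P(0<X_T<1)\rangle.
$$

The right side tends to zero as $\delta\to0$ and $T\to\infty$.

We can now pass to the limit in (S15). The case $n=N$ shows that $N\phi_{\mathsf C}$ has a limit $\Phi'$. The case $n=\lfloor Nx\rfloor$ gives

$$
x\Phi'=\langle u(0,x)\rangle+\Big\langle\gamma\int_0^xu(0,x')\,dx'\Big\rangle.
$$

The last term is at most $x\langle|\gamma|u(0,x)\rangle=o(x)$ in absolute value. Hence $\Phi'=\Phi_{\mathsf C}$, which proves (S14).

For each real $\gamma$ we have $N\varphi_N(1-\gamma_N/N)\to K(\gamma)$. These quantities are at most $1+|\gamma|$, by the bound following (S15) applied to a static environment. Equation (5) and dominated convergence therefore give the upper bound in (10). Truncation is monotone and continuous, so parts (ii) and (iii) of Theorem 3 also pass to the limit.

It remains to treat the amplitude. For jointly stationary $\gamma$ and $\gamma'$, Theorem 1(i) and (S14) give

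$$
|\Phi_{\mathsf C}[\gamma]-\Phi_{\mathsf C}[\gamma']|\le\langle|\gamma-\gamma'|\rangle. \tag{S16}
$$

If $\gamma$ and $\xi$ are bounded, the truncation is inactive for large $N$ on any bounded range of $\sigma$. Theorem 1(iii) then shows that $\Phi_{\mathsf C}[\gamma+\sigma\xi]$ is convex in $\sigma$. This step does not need $\xi$ to be centered, so (S16) extends it to integrable $\gamma$ and $\xi$.

Finally, let $\gamma'=\gamma+\sigma\xi$, where $\xi$ has zero mean given the path of $\gamma$. The conditional mean of $\gamma_N'(t)$ differs from $\gamma_N(t)$ in $L^1$ by at most

$$
e_N=\langle|\gamma'-\gamma_N'|\rangle+\langle|\gamma-\gamma_N|\rangle\longrightarrow0.
$$

Conditional Jensen's inequality and Theorem 1(i) give $N\phi_{\mathsf C}[\gamma']\ge N\phi_{\mathsf C}[\gamma]-e_N$. So the convex function $\Phi_{\mathsf C}[\gamma+\sigma\xi]$ is smallest at $\sigma=0$, and it is nondecreasing for $\sigma\ge0$. This proves Theorem 4. ∎

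## 6. Limits of the enhancement

Let $f$ be a smooth function with $f(y)<f(0)+yf'(0)$ for some $y>0$. Let $\xi$ be the frozen centered noise that equals $y$ with probability $p$ and $-py/(1-p)$ otherwise. For small $p>0$,

$$
\langle f(\xi)\rangle=f(0)+p\,[f(y)-f(0)-yf'(0)]+O(p^2)<f(0).
$$

**Fluctuating selection strength.** In case (b) with $\gamma_0=0$, the value of $\Phi_{\mathsf C}$ at constant $\xi=y$ is

$$
f(y)=\Big[\int_0^1e^{-y(x+\nu x^2/2)}\,dx\Big]^{-1}.
$$

Here $f'(0)=1/2+\nu/6$, while $f(y)/y\to1$ as $y\to\infty$. For $\nu>3$, the noise above therefore lowers $\Phi_{\mathsf C}$.

**A positive initial fraction.** Fix $x\in(0,1)$. The static fixation probability $(1-e^{-\gamma x})/(1-e^{-\gamma})$ is bounded and has a positive derivative in $\gamma$. For large $\gamma$ it lies below any given tangent line. The same construction lowers it, whatever the mean selection.

**The unweighted average.** Take $N=2$, $\beta=1$, and a frozen nonconstant $\alpha$. By strict concavity,

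$$
\langle U_1\rangle=\Big\langle\frac\alpha{1+\alpha}\Big\rangle<\frac{\langle\alpha\rangle}{1+\langle\alpha\rangle}.
$$

So the lower bound in (5) fails without the weight in (3).
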